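# Secure Integrated Sensing and Communication: A Short Achievability Proof against an Eavesdropper with a Sensing Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A waveform that serves both communication and sensing can reveal the message and the environment to an eavesdropper. For finite channels with a fixed state and secure feedback, Guo and Bloch stated an achievable region for the secrecy rate and the detection exponents of the transmitter and the eavesdropper. We show that their statement is false if the eavesdropper may base its state estimate on the whole variable-length transmission. We then give a short proof of the entire region when this estimate must be made by the nominal deadline $n$, which is the detector that their analysis treats. Secrecy still holds against the whole transmission. The proof uses one channel code and one hash function per state, private randomness at the transmitter, and a rarely used decoy input. It needs no wiretap code, soft covering or time sharing. Under an explicit extra condition, which covers binary symmetric channels with independent noises, it also works without the deadline.

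**Index Terms:** Integrated sensing and communication (ISAC), sensing security, secure feedback, privacy amplification, detection exponent.

## I. Introduction

Integrated sensing and communication (ISAC) gives an adversary two things to learn from one signal: the data and the state of the environment. Information-theoretic models of this threat are surveyed in [2]. For i.i.d. states, [3] relates secrecy to sensing distortion. For a fixed state, sensing is measured by an error exponent, and its tradeoff with rate is studied in [4] and, with sequential stopping, in [5]. Limiting an adversary's exponent is the subject of [6].

Guo and Bloch [1] combine these objectives, and theirs is the only proof of the resulting region that we know. It distinguishes three coding regimes, re-estimates and signals the state in every block, and controls the eavesdropper's exponent through a soft-covering exponent.

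Our main observation is that the eavesdropper's exponent can be handled separately from the code. The communication constraints tolerate an event of probability $O(n^{-2})$, and a factor $n^{-2}$ does not change an exponent. The transmitter can therefore occasionally send i.i.d. noise in place of codewords, and this event alone forces the required detection error. Our contributions are as follows: 1) we prove the whole region of [1, Theorem 2] when the eavesdropper must estimate the state by time $n$; 2) we show that without this deadline the stated theorem is false, even for conditionally independent outputs, so it cannot be proved as printed; 3) we give a condition under which our proof needs no deadline.

Apart from the decoy, which we have not seen used in this problem, the ingredients are known. The secrecy rate we reach, and the idea of encrypting each block with a key from the previous one, are due to Ahlswede and Cai [7]. We reprove their rate by privacy amplification [8]. The stopping rule is Wald's [9], delayed to time $n$ in the spirit of almost-fixed-length tests [10].

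## II. Notation

Logarithms are binary, $h$ is the binary entropy, and $[a]^+=\max(a,0)$. We write $\mathbb V$ for total variation distance, $P\circ W$ for the output distribution of a channel $W$, and $\mathbb D(T_0\|T_1|P)$ for conditional divergence. The conditional Chernoff information is

$$\mathbb C(T_0\|T_1|P)=\max_{\lambda\in[0,1]}\ -\sum_xP(x)\log\sum_yT_0(y|x)^\lambda T_1(y|x)^{1-\lambda},$$

where the inner sum runs over the common support. Its version for two pmfs is $\mathbb C(Q_0\|Q_1)$. The uniform pmf on $\mathbb F_2^k$ is $\mathrm{unif}_k$.

Besides elementary bounds, we use two standard results.

- *Constant-composition coding* [11, Theorem 10.2]. Suppose that $N$-types $P^{(N)}$ tend to $P$ and that $j/N\to r<\mathbb I(P;W)$. Then there are codes with $2^j$ codewords of type $P^{(N)}$ whose maximal error probability on $W$ is exponentially small in $N$.
- *Azuma–Hoeffding inequality* [12]. A martingale that starts at $0$ and has increments in $[-\beta,\beta]$ reaches $y>0$ within $t$ steps with probability at most $e^{-y^2/(2t\beta^2)}$.

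## III. System Model and Main Results

We use the model of [1]. A fixed unknown state $s\in\mathcal S$, with $|\mathcal S|\ge2$, selects a memoryless channel $W_s(y_1,y_2|x)$ with marginals $W_{1,s}$ and $W_{2,s}$. The receiver (Rx) observes $Y_1$, and the eavesdropper (Eve) observes $Y_2$. The transmitter (Tx) learns $Y_1$ through secure noiseless feedback with unit delay. The assumptions are:

1. All alphabets are finite.
2. $0<\mathbb D(W_{i,s}(\cdot|x)\|W_{i,v}(\cdot|x))<\infty$ for $i=1,2$, all $x$ and all $s\ne v$.
3. The prior on the state is uniform, and everyone knows the family $\{W_s\}$ and the policy.
4. Tx may randomize privately, as it does in the scheme of [1]. There is no pre-shared key.

Define the log-likelihood ratios

$$\ell_{s,v}(x,y_1)=\log\frac{W_{1,s}(y_1|x)}{W_{1,v}(y_1|x)},\qquad L_{s,v}(t)=\sum_{i\le t}\ell_{s,v}(X_i,Y_{1,i}).$$

By Assumption 2, $\ell_{s,v}$ is bounded on the pairs that can occur. For any encoder and any message, $2^{L_{s,v}(t)}$ is the likelihood ratio of $(X^t,Y_1^t)$ between $s$ and $v$, because the encoder's factors cancel.

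Tx stops at a stopping time $\tau$ of $(X_t,Y_{1,t})_{t\ge1}$ and outputs the maximum-likelihood (ML) state estimate $\psi_1$, with ties broken by index. Rx decodes the first $M_\tau$ bits of the message $M$. Eve outputs her ML state estimate $\psi_2$. Let $\mathbb P_{s,m}$ denote probability given state $s$ and message $m$, and let $\mathbb P_s$ be its average over the message. Put

$$P_c=\max_{s,m}\mathbb P_{s,m}(\text{Rx errs}),\quad P_{d_1}=\max_{s,m}\mathbb P_{s,m}(\psi_1\ne s),\quad P_{d_2}=\max_s\mathbb P_s(\psi_2\ne s).$$

**Definition 1.** A tuple $(R,E_1,E_2)\in\mathbb R_+^3$ is *achievable* if, for every $\delta>0$, there are policies with arbitrarily large $n$ such that, for all $s$ and $m$,

$$P_c\le\delta,\qquad \mathbb I(M;Y_2^\tau|S=s)\le\delta,\qquad \mathbb P_{s,m}(\tau>n)\le\delta,$$

$$\mathbb P_{s,m}\big(M_\tau<n(R-\delta)\big)\le\delta,\qquad P_{d_1}\le2^{-n(E_1-\delta)},\qquad P_{d_2}\ge2^{-n(E_2+\delta)},$$

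where $\psi_2$ is computed from $Y_2^\tau$. It is *deadline-achievable* if the same holds with $\psi_2$ computed from $Y_2^{\min(\tau,n)}$.

The first notion is that of [1], with the closure taken in $R$, as the rate bound proved there also requires. The second changes only the data available to $\psi_2$.

Fix input distributions $\{P_s\}_{s\in\mathcal S}$. Under $P_sW_s$, let

$$R_1(s)=\mathbb I(X;Y_1),\qquad R_2(s)=\mathbb I(X;Y_2),\qquad R_{\rm key}(s)=\mathbb H(Y_1|X,Y_2).$$

With $Q_s=P_s\circ W_{2,s}$, let

$$C_{\rm c}(s,v)=\mathbb C(W_{2,s}\|W_{2,v}|P_s),\qquad C_{\rm m}(s,v)=\mathbb C(Q_s\|Q_v).$$

The region $\mathcal R_{\rm GB}$ of [1, Theorem 2] consists of the tuples for which some $\rho\in[0,1]$ and some $\{P_s\}$ satisfy, for every $s$,

$$R\le\min\big\{\rho R_{\rm key}(s)+(1-\rho)[R_1(s)-R_2(s)+R_{\rm key}(s)]^+,\ R_1(s)\big\},\tag{1}$$

$$E_1\le\min_{v\ne s}\mathbb D(W_{1,s}\|W_{1,v}|P_s),\tag{2}$$

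$$E_2\ge\min_{v\ne s}e(s,v).\tag{3}$$

Here $e(s,v)=\rho C_{\rm c}(s,v)+(1-\rho)C_{\rm m}(s,v)$ if $(P_s,P_v)$ lies in a resolvability set $\mathcal P_{\rm res}$, and $e(s,v)=C_{\rm c}(s,v)$ otherwise. Our results hold however $\mathcal P_{\rm res}$ is defined, because we use only that $e(s,v)$ lies between $C_{\rm c}(s,v)$ and $C_{\rm m}(s,v)$.

**Theorem 2.** *Fix $\{P_s\}$ and two distinct states $s_0,s_1$. Let $V_{s_0},V_{s_1}$ be pmfs on $\mathcal X\times\mathcal Y_1\times\mathcal Y_2$ with the same $Y_2$-marginal, and let $V_{u,X}$ be the $X$-marginal of $V_u$. Suppose that $(R,E_1,E_2)\in\mathbb R_+^3$ satisfies*

$$R\le R^*(s)\triangleq\min\big\{[R_1(s)-R_2(s)]^++R_{\rm key}(s),\ R_1(s)\big\}\quad\text{for all }s,\tag{4}$$

$$0<E_1\le\min_{s\ne v}\mathbb D(W_{1,s}\|W_{1,v}|P_s),\tag{5}$$

$$E_2\ge\max_{u\in\{s_0,s_1\}}\mathbb D(V_u\|V_{u,X}W_u).\tag{6}$$

*Then (a) the tuple is deadline-achievable, and (b) it is achievable if, in addition,*

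$$\mathbb E_{V_u}[\ell_{u,w}(X,Y_1)]\ge E_1\quad\text{for all }u\in\{s_0,s_1\}\text{ and }w\ne u.\tag{7}$$

**Corollary 3.** *Every tuple in $\mathcal R_{\rm GB}$ is deadline-achievable. Without a deadline, the following hold, where $(R,E_1)$ satisfies (4) and (5) in (i) and (ii).*

*(i) If $Q_s=Q_v$ for some $s\ne v$, then $(R,E_1,0)$ is achievable.*

*(ii) If $Y_1$ and $Y_2$ are independent given $(X,S)$ and all $P_s$ are equal, then $(R,E_1,C_{\rm c}(s,v))$ is achievable for all $s\ne v$.*

*(iii) If $Y_1$ and $Y_2$ are independent given $(X,S)$ and no divergence $\mathbb D(W_{1,s}(\cdot|x)\|W_{1,v}(\cdot|x))$ depends on $x$, then all of $\mathcal R_{\rm GB}$ is achievable.*

*Proof:* Appendix B. ∎

Cases (i) and (ii) correspond to the sensing-optimal and open-loop operating points of [1]. The deadline cannot be removed in general.

**Proposition 4.** *There are channels satisfying Assumptions 1–4 for which, for every $\rho$, some tuple satisfying (1)–(3) is not achievable. There are also such channels with $Y_1$ and $Y_2$ independent given $(X,S)$.*

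*Proof:* Let $G$ be Bernoulli$(1/4)$ in state $0$ and Bernoulli$(3/4)$ in state $1$. Let $Y_2=G$ and $Y_1=(Y',G)$, where $Y'$ is the output of any state-independent channel from $X$ whose noise is independent of $G$. Then $C_{\rm c}=C_{\rm m}=\log(2/\sqrt3)$ for all inputs. So (1)–(3) admit $E_1=\frac12\log3\approx0.79$ together with $E_2\approx0.21$.

However, $\psi_1$ is a function of $G^\tau$, which Eve observes. Her ML rule minimizes the sum of the two error probabilities, so $P_{d_2}\le2P_{d_1}$. Every achievable tuple therefore has $E_2\ge E_1$. Appendix C treats conditionally independent outputs. ∎

The gap in [1] follows its Eq. (14). There, Eve's error probability given $\tau=n$ is replaced by the unconditional error probability of a test on $Y_2^n$. The two can differ exponentially, because the rare samples that mislead Eve may be those on which Tx has not stopped. Lemma 4 of [1] concerns the test on $Y_2^n$, which is the detector in the deadline model.

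## IV. Numerical Example

Consider the binary symmetric channels of [1, Table I], with independent noises and uniform inputs.

| $s$ | Rx crossover | Eve crossover | $R_1(s)$ | $R_2(s)$ | $R_{\rm key}(s)$ | $R^*(s)$ |
|---|---|---|---|---|---|---|
| 0 | 0.10 | 0.06 | 0.531 | 0.673 | 0.469 | 0.469 |
| 1 | 0.15 | 0.03 | 0.390 | 0.806 | 0.610 | 0.390 |

Both $Q_0$ and $Q_1$ are uniform. Corollary 3(i) therefore gives $(R,E_1,E_2)\approx(0.390,\,0.0157,\,0)$ in bits, with no deadline. This rate is the capacity of Rx's worse channel. For the same inputs, (3) allows $E_2=0$ only at $\rho=0$, where (1) limits the rate to $0.194$.

The gain also exposes a weakness of the criterion. A rare event can determine $E_2$, so a small $E_2$ says little about what Eve learns of the state in a typical run.

## V. Proof of Theorem 2

### A. Policy Description

Fix $0<\epsilon<\min(1,E_1)$ and a symbol $x_0\in\mathcal X$. Put

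$$N=\lfloor\sqrt n\rfloor,\qquad B=\lfloor n/N\rfloor-2,\qquad k=\lfloor N(1-\epsilon)R\rfloor,\qquad c=n(E_1-\epsilon).$$

Call a quantity *negligible* if it is at most $2^{-\alpha N}$ for all large $n$, with $\alpha>0$ independent of $n$ and of the message. Multiplying by $n$ preserves this property, and negligible quantities are $o(n^{-2})$.

**Lemma 5.** *For each state $s$ and all large $N$, there are an integer $j\ge k$, codewords $\mathbf x(i)\in\mathcal X^N$ for $i\in\mathbb F_2^j$, and a map $\varphi:\mathbb F_2^j\times\mathcal Y_1^N\to\mathbb F_2^k$ with the following properties.*

1. *The codewords have a common type that tends to $P_s$, and they can be decoded over $W_{1,s}$ with negligible maximal error probability.*
2. *If $J$ is uniform and $\mathbf x(J)$ is sent over $W_s$, with outputs $\mathbf Y_1$ and $\mathbf Y_2$, then*

$$\zeta\triangleq\mathbb V\big(P_{\varphi(J,\mathbf Y_1),\mathbf Y_2},\ \mathrm{unif}_k\times P_{\mathbf Y_2}\big)\quad\text{is negligible.}$$

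*Proof:* Appendix A. ∎

**1) Encoding.** Tx first draws a mode privately. For each $u\in\{s_0,s_1\}$, it selects *decoy $u$* with probability $n^{-2}$ and then sends $X^n$ i.i.d. with law $V_{u,X}$.

Otherwise Tx is in *regular mode*. It sends $x_0$ for $N$ channel uses. Tx and Rx both see the resulting outputs, so they compute the same ML estimate $\hat s$, and they use the code and the map of Lemma 5 for $\hat s$.

Tx splits the first $Bk$ message bits into $m_1,\dots,m_B\in\mathbb F_2^k$. In blocks $b=0,\dots,B$ it sends $\mathbf x(J_b)$, where $J_0$ is uniform and

$$J_b=(m_b\oplus K_{b-1},\,U_b)\quad(b\ge1),\qquad K_b=\varphi(J_b,\mathbf Y_{1,b})\quad(b\ge0).\tag{8}$$

Here $U_b$ consists of $j-k$ fresh random bits, and $\mathbf Y_{1,b}$ is Rx's output in block $b$. In every mode, all remaining inputs equal $x_0$.

**2) Stopping rule and decoding.** In every mode, Tx stops at

$$\tau=\inf\{t\ge n:\ \text{some }v\text{ has }L_{v,w}(t)\ge c\text{ for all }w\ne v\}.\tag{9}$$

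This is the threshold test of [1], inspected from time $n$ onward instead of at block ends. By Assumption 2 and the law of large numbers, $\tau$ is almost surely finite. Since $c>0$, the state $v$ in (9) is $\psi_1$.

Rx always assumes regular mode. It decodes each $J_b$, computes each $K_b$, and recovers each $m_b$ from (8). We set $M_\tau=Bk$.

### B. Policy Analysis

Fix the true state $s$ and a message $m$. In the *ideal run*, Tx uses regular mode and both terminals use the code for $s$, whatever $\hat s$ is. By the Azuma–Hoeffding inequality, $\mathbb P_{s,m}(\hat s\ne s)$ is negligible in regular mode. Hence the real and ideal runs can be coupled to coincide except with probability $O(n^{-2})$.

**Lemma 6.** *In the ideal run, the probability that $\tau>n$ is negligible. Hence $\mathbb P_{s,m}(\tau>n)=O(n^{-2})$ in the real run.*

*Proof:* In the ideal run, the type of $X^n$ tends to $P_s$ uniformly over realizations. By (5), for large $n$ and every $v\ne s$,

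$$\sum_{t\le n}\mathbb D\big(W_{1,s}(\cdot|X_t)\|W_{1,v}(\cdot|X_t)\big)\ge n(E_1-\epsilon/2).$$

The difference between $L_{s,v}(n)$ and this sum is a martingale with bounded increments, evaluated at time $n$. So $L_{s,v}(n)<c$ has probability exponentially small in $n$. A union bound over $v$ finishes the proof. ∎

**1) Detection exponents.** For $v\ne s$, we have $L_{v,s}(t)\ge c$ on the event $\{\tau=t,\psi_1=v\}$. Therefore

$$\mathbb P_{s,m}(\tau=t,\psi_1=v)\le2^{-c}\,\mathbb P_{v,m}(\tau=t,\psi_1=v).$$

Summing over $t$ and $v$ gives

$$P_{d_1}\le(|\mathcal S|-1)\,2^{-n(E_1-\epsilon)}.\tag{10}$$

For Eve, consider $\psi_2$ on sequences of length $n$. The distributions $V_{s_0}^{\otimes n}$ and $V_{s_1}^{\otimes n}$ give $Y_2^n$ the same law. So for some $u\in\{s_0,s_1\}$, the event $\psi_2(Y_2^n)\ne u$ has $V_u^{\otimes n}$-probability at least $1/2$.

Let $\mathcal A$ be the set of sequences $(x^n,y_1^n,y_2^n)$ in the support of $V_u^{\otimes n}$ such that

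$$\psi_2(y_2^n)\ne u\qquad\text{and}\qquad\log\frac{V_u^{\otimes n}(x^n,y_1^n,y_2^n)}{(V_{u,X}W_u)^{\otimes n}(x^n,y_1^n,y_2^n)}\le n(E_2+\epsilon).$$

For part (b), require also that $L_{u,w}(n)\ge c$ for all $w\ne u$. The law of large numbers, with (6) and in part (b) also (7), gives $V_u^{\otimes n}(\mathcal A)\ge1/3$ for large $n$.

On $\mathcal A$, Eve's decision is $\psi_2(Y_2^n)$. In part (a) this is because $\tau\ge n$, and in part (b) it is because $\tau=n$ on $\mathcal A$. In state $u$ under decoy $u$, the first $n$ triples are i.i.d. with law $V_{u,X}W_u$. Thus

$$P_{d_2}\ge n^{-2}\,(V_{u,X}W_u)^{\otimes n}(\mathcal A)\ge\tfrac13\,n^{-2}\,2^{-n(E_2+\epsilon)}.\tag{11}$$

**2) Secrecy and reliability.** In the ideal run, Rx is correct whenever it decodes all $B+1$ indices correctly. Lemma 5 and the coupling therefore give $P_c=O(n^{-2})$.

For secrecy, let $Z_b$ be Eve's output in block $b$ of the ideal run, and let $q$ be the law of $\mathbf Y_2$ in Lemma 5. Given $M=m$, define

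$$\Delta_b=\mathbb V\big(P_{Z_0,\dots,Z_b,K_b},\ q^{\otimes(b+1)}\times\mathrm{unif}_k\big),$$

so that $\Delta_0=\zeta$.

The pair $(Z_b,K_b)$ is generated from $K_{b-1}$ using only $m_b$ and fresh randomness. Replace the law of $(Z_0,\dots,Z_{b-1},K_{b-1})$ by $q^{\otimes b}\times\mathrm{unif}_k$. By data processing, this changes the law of $(Z_0,\dots,Z_b,K_b)$ by at most $\Delta_{b-1}$. After the replacement, $J_b$ is uniform and independent of the earlier $Z$'s, so Lemma 5 applies. Hence

$$\Delta_b\le\Delta_{b-1}+\zeta,\qquad\text{and so}\qquad\Delta_B\le(B+1)\zeta.$$

Eve's other outputs up to time $n$ come from the input $x_0$. They are independent of these blocks and of $m$. By Lemma 6 and the coupling, the real law of $Y_2^\tau$ given $M=m$ is thus within $\eta=O(n^{-2})$ of a law that does not depend on $m$.

Let $M'$ be the first $Bk$ message bits, which are the only ones that affect the transmission. By maximal coupling, there is a variable $\tilde Y$ independent of $M'$ such that $F=\mathbb 1\{Y_2^\tau\ne\tilde Y\}$ equals $1$ with probability at most $\eta$. In state $s$, for large $n$,

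$$\mathbb I(M;Y_2^\tau)=\mathbb I(M';Y_2^\tau)\le\mathbb H(F)+\mathbb I(M';Y_2^\tau|F,\tilde Y)\le h(\eta)+\eta Bk.\tag{12}$$

The right side tends to $0$ because $Bk\le nR$.

**3) Secrecy rate.** We have $M_\tau/n=Bk/n\to(1-\epsilon)R$. Taking $\epsilon$ small and then $n$ large meets every requirement of Definition 1. ∎

## Appendix A: Proof of Lemma 5

If $R=0$, take $j=0$ and a single codeword whose type tends to $P_s$. Otherwise, drop the argument $s$ from the rates and put $\gamma=\epsilon R/5$ and $j=\lceil N(R_1-\gamma)\rceil$. By (4), $k\le N(R^*-5\gamma)\le j$. Constant-composition coding, with types supported within the support of $P_s$, gives the first property.

Let $p$ be the joint law of $(J,\mathbf Y_1,\mathbf Y_2)$. Then

$$-\log p(J,\mathbf Y_1|\mathbf Y_2)=-\log p(J|\mathbf Y_2)+\sum_{t\le N}\log\frac1{W_s(Y_{1,t}|X_t,Y_{2,t})},$$

$$-\log p(J|\mathbf Y_2)=j-\sum_{t\le N}\log\frac{W_{2,s}(Y_{2,t}|X_t)}{Q_s(Y_{2,t})}-\log\frac{Q_s^{\otimes N}(\mathbf Y_2)}{p(\mathbf Y_2)}.$$

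Given $J$, each of the two sums has independent bounded terms. Their means are $N(R_{\rm key}+o(1))$ and $N(R_2+o(1))$. Except with negligible probability, each sum is therefore within $N\gamma$ of $NR_{\rm key}$ or $NR_2$, respectively. By Markov's inequality, the last logarithm exceeds $N\gamma$ with probability at most $2^{-N\gamma}$.

Also, $-\log p(J|\mathbf Y_2)\ge0$ always. So, outside an event of negligible probability $\xi$,

$$-\log p(J,\mathbf Y_1|\mathbf Y_2)\ge N\big([R_1-R_2]^++R_{\rm key}-4\gamma\big)\ge k+N\gamma.$$

The rest is the usual hashing argument. Write $a=(i,\mathbf y_1)$. Let $p'(a|\mathbf y_2)$ equal $p(a|\mathbf y_2)$ when this is at most $2^{-k-N\gamma}$, and $0$ otherwise. Draw the values $\varphi(a)$ independently and uniformly from $\mathbb F_2^k$. For each $\mathbf y_2$ and each $z\in\mathbb F_2^k$, the sum

$$\sum_ap'(a|\mathbf y_2)\,\mathbb 1\{\varphi(a)=z\}$$

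has mean $2^{-k}\sum_ap'(a|\mathbf y_2)$. Its variance is at most $2^{-k}\sum_ap'(a|\mathbf y_2)^2\le2^{-2k-N\gamma}$, so its expected absolute deviation is at most $2^{-k-N\gamma/2}$.

Sum over $z$, average over $\mathbf y_2$, and restore the removed mass, which is at most $\xi$. This gives $\mathbb E_\varphi[\zeta]\le\frac122^{-N\gamma/2}+\xi$. Some fixed $\varphi$ does at least as well. ∎

## Appendix B: Proof of Corollary 3

Both $R_{\rm key}$ and $[R_1-R_2+R_{\rm key}]^+$ are at most $[R_1-R_2]^++R_{\rm key}$, so (1) implies (4). Condition (2) gives (5), after raising $E_1$ slightly if it is zero. By (3), some pair $s\ne v$ has $E_2\ge\min\{C_{\rm c}(s,v),C_{\rm m}(s,v)\}$. It remains to find pmfs $V_s,V_v$ for which the right side of (6) is at most $C_{\rm c}(s,v)$, and likewise for $C_{\rm m}(s,v)$ when it is finite.

We use the standard tilting identity (cf. [13, Section 11.9]). Suppose that $\mathbb C(T_0\|T_1|P)<\infty$. Let $f(\lambda)$ be the function maximized in its definition, and let $T(\cdot|x)\propto T_0(\cdot|x)^\lambda T_1(\cdot|x)^{1-\lambda}$ on the common support. Direct calculation gives

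$$\mathbb D(T\|T_0|P)=f(\lambda)+(1-\lambda)f'(\lambda),\qquad\mathbb D(T\|T_1|P)=f(\lambda)-\lambda f'(\lambda).$$

At a maximizer, $(1-\lambda)f'(\lambda)\le0\le\lambda f'(\lambda)$. Both divergences are then at most $\mathbb C(T_0\|T_1|P)$.

*The bound $C_{\rm c}$.* Apply the identity to $W_{2,s}$, $W_{2,v}$ and $P_s$. For $u\in\{s,v\}$, set

$$V_u(x,y_1,y_2)=P_s(x)\,T(y_2|x)\,W_u(y_1|x,y_2).\tag{13}$$

Both pmfs have $Y_2$-marginal $P_s\circ T$, and $\mathbb D(V_u\|V_{u,X}W_u)=\mathbb D(T\|W_{2,u}|P_s)\le C_{\rm c}(s,v)$.

*The bound $C_{\rm m}$.* Apply the identity to the pmfs $Q_s$ and $Q_v$, and call the tilted pmf $Q$. For $u\in\{s,v\}$, set

$$V_u(x,y_1,y_2)=P_u(x)\,W_u(y_1,y_2|x)\,\frac{Q(y_2)}{Q_u(y_2)},\tag{14}$$

with value $0$ where $Q(y_2)=0$. Both pmfs have $Y_2$-marginal $Q$. By the chain rule,

$$\mathbb D(V_u\|V_{u,X}W_u)\le\mathbb D(V_u\|P_uW_u)=\mathbb D(Q\|Q_u)\le C_{\rm m}(s,v).$$

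Theorem 2(a) now shows that all of $\mathcal R_{\rm GB}$ is deadline-achievable.

For (i), take $V_u=P_uW_u$. Then (6) holds with $E_2=0$, and (7) follows from (5).

If the outputs are conditionally independent, both (13) and (14) satisfy $V_u(y_1|x)=W_{1,u}(y_1|x)$. The left side of (7) is then $\mathbb D(W_{1,u}\|W_{1,w}|V_{u,X})$. This equals $\mathbb D(W_{1,u}\|W_{1,w}|P_u)$ for (13) in case (ii), and for both constructions in case (iii). So (7) again follows from (5), and Theorem 2(b) applies. ∎

## Appendix C: Proof of Proposition 4 for Conditionally Independent Outputs

This appendix is not needed for the achievability results.

Let $\mathcal X=\mathcal S=\{0,1\}$. Take full-support pmfs $p_+,p_-$ on a finite set with $d_+=\mathbb D(p_+\|p_-)>d_-=\mathbb D(p_-\|p_+)$. In state $s$, let $Y_1$ consist of $g$ i.i.d. symbols, with law $p_+$ if $X=s$ and law $p_-$ otherwise.

Let $Y_2=(X,G)$, where $G$ is independent noise that is Bernoulli$(\theta)$ in state $0$ and Bernoulli$(1-\theta)$ in state $1$. The Chernoff information $C$ between these two laws can be made any positive number by the choice of $\theta$.

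With $P_s(s)=3/4$, we have $C_{\rm c}=C$ and $C_{\rm m}\le C+\log(2/\sqrt3)<C+1$. Put $D=(3d_++d_-)/4$ and $\bar d=(d_++d_-)/2<D$. The tuple $(0,\,gD,\,C+1)$ then satisfies (1)–(3) for every $\rho$.

Choose $\kappa>1$ and $d$ with $\kappa\bar d<d<D$, and then choose $C$ with $\kappa C>C+1$. Consider any policy with $P_{d_1}\le2^{-n(gD-1)}$. Eve can use the following test.

- If $\tau>\kappa n$, she applies the ML test to the first $\lceil\kappa n\rceil$ values of $G$.
- Otherwise, she outputs a most frequent symbol of $X^\tau$.

By the Chernoff bound, the first branch contributes at most $2^{-\kappa Cn}$ to the error probability in each state.

Suppose that the second branch errs in state $s$. Then at most half of the inputs equal $s$. So the conditional means of the $g\tau$ scalar terms of $L=L_{s,1-s}(\tau)$ sum to at most $g\kappa n\bar d$. One of three events must therefore occur.

1. $\psi_1\ne s$. This has probability at most $P_{d_1}$.
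2. $\psi_1=s$ and $L\le gnd$. By change of measure, this has probability at most $2^{gnd}P_{d_1}\le2^{-n(g(D-d)-1)}$.
3. The centered sum exceeds $gn(d-\kappa\bar d)$ within its first $g\kappa n$ terms. By the Azuma–Hoeffding inequality, this has probability at most $2^{-\alpha gn}$, where $\alpha>0$ depends only on $p_\pm$, $\kappa$ and $d$.

Fix $g$ so large that each of these bounds is at most $2^{-\kappa Cn}$. The ML rule has no larger a sum of error probabilities than this test, so $P_{d_2}\le8\cdot2^{-\kappa Cn}$. Every achievable tuple with $E_1=gD$ thus has $E_2\ge\kappa C>C+1$. ∎
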